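# On the Almost Sure Convergence Rate of the Stochastic Aggregated Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a quadratic finite sum, the expected iterates of the stochastic aggregated gradient (SAG) method follow a deterministic linear recursion. We ask how fast an individual run converges. For commuting Hessians and any fixed steplength $\alpha$, we find the rate in closed form in the limit of many components. If the components share a Hessian with largest eigenvalue $L$, the error of SAG changes by the factor $\exp(\frac12\sqrt{\alpha L/\pi}-\frac12)$ per pass. The method therefore converges almost surely for $\alpha<\pi/L$ and is almost surely unbounded for $\alpha>\pi/L$, although its mean square error already diverges beyond $2/L$. We also treat mini-batches, independent refreshes, and local convergence on non-quadratic problems.

*2010 AMS Classification:* 90C25, 37H15

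**Keywords:** Stochastic gradient, incremental methods, Lyapunov exponent, stochastic averaging.

## 1. Introduction

Let $f_1,\dots,f_N:\mathbb R^n\to\mathbb R$ be smooth and strongly convex, with $N$ large, and let $x_*$ solve

$$\min_{x\in\mathbb R^n}F(x),\qquad F(x)=\frac1N\sum_{i=1}^Nf_i(x).\tag{1.1}$$

Aggregated gradient methods keep a table holding one gradient per component. Iteration $k$ refreshes a random part of the table at $x_k$ and sets

$$x_{k+1}=x_k-\frac\alpha N\sum_{i=1}^N\nabla f_i(x_{k(i)}),\tag{1.2}$$

where $k(i)\le k$ is the time of the latest refresh of entry $i$. SAG refreshes one uniformly chosen entry. The generalization of Öztoprak [10] refreshes each entry independently with probability $\eta$. Earlier analyses are of three kinds.

- *Expected iterates.* For quadratic $F$, Öztoprak [10] describes the method by a $2n\times2n$ matrix $M$ and bounds its spectral radius for $\alpha\le\eta/L$. The powers of $M$ propagate expectations and do not see the fluctuations of the table.
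- *Mean square bounds.* Schmidt, Le Roux and Bach [12] prove a linear rate in expectation for SAG with $\alpha=1/(16L)$. Hu, Seiler and Rantzer [4] study such bounds through jump systems.
- *Individual runs.* Morin and Giselsson [9] prove almost sure convergence of SAG for $\alpha<1/(2L)$. Zhu, Heath and Mitra [13] give high probability rates for steplengths of order $1/(NL)$, up to a logarithm. For plain stochastic gradient descent, Chemnitz and Engel [2] show that the sign of a Lyapunov exponent decides local stability.

We ask how far the rate of an actual run is from the rate given by $M$, and at which steplength actual runs stop converging. To our knowledge, neither has been determined for an aggregated gradient method with random refreshes.

We answer both questions for quadratics with commuting Hessians, when $N\to\infty$ and the mean number $b=\eta N$ of refreshes per iteration is fixed. The mean, the individual runs and the mean square have three different rates. For a common Hessian, the resulting limits on $\alpha L/b$ are as follows.

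| Sampling | Mean | Individual runs | Mean square |
|---|---|---|---|
| Exactly $b$ entries (SAG is $b=1$) | no limit | $\pi$ | $2$ |
| Independent refreshes [10] | no limit | $t_*\approx1.678$ | $1$ |

Below the limit for individual runs, convergence is linear almost surely. Above it, SAG is almost surely unbounded. The other variants then grow exponentially, with probability tending to one, over a polynomial number of passes. Between the last two columns lies a range of convergent steplengths that no mean square bound can reach.

That geometric staleness acts as momentum in expectation was observed for asynchronous methods in [8], and oscillator models of stochastic momentum appear in [3]. We borrow Khasminskii's expression of an exponent as a stationary average [5], phase averaging for random oscillators [1, 11], and perturbed test functions [6]. Averaging for delay equations is studied in [7]. In our problem the table evolves on the same time scale as the amplitude of the oscillation, so it survives the averaging. Its dimension also grows with $N$, and we must let $k\to\infty$ before $N\to\infty$. Section 2 deals with these points, and Section 3 derives the rates.

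**Notation.** The imaginary unit is $\mathbf i$. An *epoch* is $m=\lceil1/\eta\rceil$ iterations. A superscript $+$ marks a value after one iteration. Constants $C,c>0$, and those in $O(\cdot)$, depend only on $\mu,L,\alpha,b$ and on any subscripts shown. We always take $N$ sufficiently large.

## 2. The Generalized SAG Algorithm as a Random Oscillator

Let $S_k$ be the set refreshed in iteration $k$. The table is initially filled at $x_0$.

**Assumptions.**

**A.1.** Each $f_i$ is quadratic, with Hessian $\mu I\preceq H_i\preceq LI$, where $\mu>0$.

**A.2.** The matrices $H_i$ commute.

**A.3.** The sets $S_k$ are independent and identically distributed, and $\eta=b/N$. Either **(G)** each index belongs to $S_k$ independently with probability $\eta$, or **(F)** $b$ is an integer and $S_k$ is uniform among the sets of size $b$.

**A.4.** The numbers $\mu,L,\alpha,b$ do not depend on $N$.

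In a common orthonormal eigenbasis, (1.2) splits into $n$ scalar recursions. Fix a basis vector, and let $h_1,\dots,h_N$ be the corresponding eigenvalues. Put

$$\lambda=\frac1N\sum_ih_i,\qquad t=\frac{\alpha\sum_ih_i^2}{b\sum_ih_i},\qquad \sigma=\begin{cases}t&\text{under (G)},\\ t-\alpha\lambda/b&\text{under (F)}.\end{cases}$$

The pair $(t,\sigma)$ lies in the compact set given by $\alpha\mu/b\le t\le\alpha L/b$ and $0\le\sigma\le t$. Define

$$\psi(r)=\exp\Big(-\int_0^r\frac{4y\,dy}{\sigma y+2t}\Big),\qquad Z=\int_0^\infty\psi(r)\,dr,\qquad \bar r=\frac1Z\int_0^\infty r\psi(r)\,dr .$$

Integrating $((\sigma r+2t)\psi)'=(\sigma-4r)\psi$ gives $\bar r=\sigma/4+t/(2Z)$. Let $r_2$ be the positive root of $2r^2=\sigma r+t$. The almost sure and root mean square exponents per epoch will be

$$\gamma=\frac{\bar r-1}2=-\frac12+\frac\sigma8+\frac t{4Z},\qquad \gamma_2=\frac{r_2-1}2.\tag{2.1}$$

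Let $\xi$ be the chosen coordinate of $x_k-x_*$. Let $g_i$ be the same coordinate of the $i$th stored gradient minus $\nabla f_i(x_*)$, taken before the refresh. Set

$$\omega=\sqrt{\alpha\eta\lambda},\qquad\vartheta=2\arcsin\frac\omega2,\qquad u_i=\frac{\alpha g_i}{\omega N},\qquad c_i=\frac{\alpha h_i}{\omega N}.$$

Then $\sum c_i^2=t$ and $\eta\sum c_i=\omega$. Each of $\omega,\vartheta,c_i$ is of exact order $\sqrt\eta$. A *state* is any vector $(\xi,u)\in\mathbb R^{N+1}$. We attach to it

$$p=\sum u_i,\qquad Q=\sum u_i^2,\qquad R=\sum c_iu_i,\qquad d_i=c_i\xi-u_i,$$

$$z=e^{\mathbf i\vartheta/2}\xi+\mathbf ip=v+\mathbf iq,\qquad U=|z|^2,\qquad V=U+Q,$$

where $v,q$ are real. Note that $R^2\le tQ$, and that $\xi-v$ and $p-q$ are $O(\sqrt{\eta U})$.

**Lemma 2.1.** *An iteration with refreshed set $S$ replaces $u_i$ by $c_i\xi$ for $i\in S$ and sets $\xi^+=\xi-\omega p^+$. Moreover,*

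$$z^+=e^{\mathbf i\vartheta}(z+\mathbf i\Delta),\qquad\Delta=\sum_{i\in S}d_i-\omega\xi.\tag{2.2}$$

*Proof.* The first statement is (1.2), because $\sum_i\nabla f_i(x_*)=0$. It gives $p^+=p+\omega\xi+\Delta$. Using $\mathbf i\omega=e^{\mathbf i\vartheta/2}-e^{-\mathbf i\vartheta/2}$ twice, we get

$$z^+=e^{\mathbf i\vartheta/2}\xi+\mathbf ie^{\mathbf i\vartheta}p^+=e^{\mathbf i\vartheta}\big(e^{\mathbf i\vartheta/2}\xi+\mathbf i(p^+-\omega\xi)\big).\qquad\square$$

Thus $z$ rotates by a total angle of order $\sqrt N$ per epoch, while the table gives it random kicks. The recursion is linear, so we may rescale any nonzero state to have $V=1$.

**Lemma 2.2.** *Let $\Sigma=\sigma\xi^2-2\xi R+Q$ and $\bar u=\max_i|u_i|+\sqrt{\eta V}$. From any state, the following hold.*

(a) $\mathbb E\Delta=-\eta p$, $\ \mathbb E\Delta^2=\eta\Sigma+O(\eta^{3/2}V)$, *and* $\mathbb E|\Delta|^3\le C\eta\bar uV$.

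(b) $\mathbb E[Q^+-Q]=\eta(t\xi^2-Q)$ *and* $\mathbb E(Q^+-Q)^2\le C\eta\bar u^2V$. *Also* $\mathbb E[R^+-R]=\eta(t\xi-R)$ *and* $\mathbb E(R^+-R)^2\le C\eta^2V$.

(c) $\mathbb E(z^+)^2=e^{2\mathbf i\vartheta}z^2+O(\eta V)$, $\ \mathbb E[z^+R^+]=e^{\mathbf i\vartheta}zR+O(\eta V)$, *and* $\mathbb E[U^+-U]\ge\eta(V/2-CU)$.

(d) $|\mathbb E[V^+-V]|\le C\eta\sqrt{(U+\eta V)V}$ *and* $\operatorname{Var}V^+\le C\eta(U+\eta V)V$.

(e) $\mathbb E\max_{k\le Tm}V_k^2\le e^{CT}V_0^2$ *for integers* $T\ge1$.

*Proof.* For real numbers $a_i$, the sum $\sum_{i\in S}a_i$ has mean $\eta\sum a_i$. Its variance under (G) and (F) is, respectively,

$$\eta(1-\eta)\sum a_i^2\qquad\text{and}\qquad\eta\,\frac{N-b}{N-1}\Big(\sum a_i^2-\frac1N\big(\sum a_i\big)^2\Big).\tag{2.3}$$

Both are at most $\eta\sum a_i^2$. This proves (b). It also proves the first two claims of (a), since

$$\sum d_i^2=t\xi^2-2\xi R+Q,\qquad\sum d_i=\omega\xi/\eta-p,\qquad \frac{\omega^2}{\eta^2N}=\frac{\alpha\lambda}b .$$

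Write $(\sum_{S}d_i)^2=\sum_Sd_i^2+\Pi$, where $\Pi$ collects the products with distinct indices. The probability that $\ell$ given indices lie in $S$ depends only on $\ell$ and is at most $\eta^\ell$. We have $\sum d_i^2=O(V)$ and $(\sum d_i)^2=O(V/\eta)$. By inclusion–exclusion, the sums of $d_i^2d_j^2$, $d_i^2d_jd_l$ and $d_id_jd_ld_s$ over distinct indices are $O(V^2)$, $O(V^2/\eta)$ and $O(V^2/\eta^2)$. Hence

$$\mathbb E\Pi^2\le C\eta^2V^2.\tag{2.4}$$

It follows that $\mathbb E\Delta^4\le C(\eta\sum d_i^4+\eta^2V^2)\le C\eta\bar u^2V$, and Cauchy–Schwarz completes (a).

Part (c) and the first half of (d) follow from (2.2), (a), (b) and $U^+-U=2q\Delta+\Delta^2$. In (d), the two terms $\pm\eta Q$ cancel. The identity $d_i^2+c_i^2\xi^2-u_i^2=2c_i\xi d_i$ gives

$$V^+=2\sum_{i\in S}(q-\omega\xi+c_i\xi)d_i+\Pi+(\text{a term independent of }S).$$

The variance bound now follows from (2.3) and (2.4).

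Finally, (d) gives $\mathbb E(V^+)^2\le(1+C\eta)V^2$. Splitting $V_k$ into its drift and a martingale, and applying Doob's inequality, proves (e). $\square$

By (d), $V$ changes appreciably only when the oscillator carries energy. The iterates then write part of that energy into many entries of the table. This makes a sudden collapse of $V$ unlikely.

**Lemma 2.3.** *Let $V_0=1$ and $A_k=\eta\sum_{j<k}\xi_j^2$.*

(a) *For $0<\delta\le1$ and integers $T\ge1$, $\ \mathbb P(A_{Tm}<\delta)\le C(\sqrt\delta+\eta^{1/4}+1/T)$.*

(b) *For $\delta\ge\eta^{1/3}$, $\ \mathbb P(\min_{k\le m}V_k<\delta)\le C\sqrt\delta$.*

(c) *Call a state regular if $u_j=c_j(\xi+\omega p)$ for some $j$. Every SAG iteration ends in a regular state. For SAG started in a regular state, $\mathbb P(\min_{k\le m}V_k<\delta)\le C\delta^c$ for all $\delta>0$.*

*Proof.* (a) Let $\nu$ be the first $k$ with $A_k\ge\delta$, or $|V_k-1|\ge\frac12$, or $k=Tm$. Put

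$$\tau=1+\eta\,\mathbb E\nu,\qquad a=\eta\,\mathbb E\sum_{k<\nu}(U_k+\eta V_k),\qquad D=\mathbb E|V_\nu-1|.$$

Lemma 2.2(d) and Cauchy–Schwarz give $D\le C\sqrt{a\tau}\le C\tau$. Summing the first relation of Lemma 2.2(c) gives

$$(e^{2\mathbf i\vartheta}-1)\,\mathbb E\sum_{k<\nu}z_k^2=\mathbb Ez_\nu^2-z_0^2+O(\tau)=O(\tau).$$

Since $U\le2\xi^2-\operatorname{Re}z^2$ and $A_\nu\le\delta+C\eta$, we obtain $a\le2\delta+C\sqrt\eta\,\tau$. Hence $D\le C(\sqrt{\delta\tau}+\eta^{1/4}\tau)$.

The last relation of Lemma 2.2(c) gives $(\tau-1)/4-Ca\le\mathbb EU_\nu\le1+D$. Thus $\tau\le C(1+\sqrt\tau+\eta^{1/4}\tau)$, and so $\tau\le C$. By Markov's inequality,

$$\mathbb P(|V_\nu-1|\ge\tfrac12)\le C(\sqrt\delta+\eta^{1/4}),\qquad\mathbb P(\nu=Tm)\le C/T.\tag{2.5}$$

This proves (a).

(b) Let $\beta=1-\eta$, so that $\beta^m\ge\frac14$. Write $Q_k=Q_k^{\rm old}+Q_k^{\rm new}$, where the second part comes from entries refreshed in iterations $0,\dots,k-1$. The conditional mean of $Q^{\rm new}_{k+1}$ is $\beta Q^{\rm new}_k+\eta t\xi_k^2$. Each new entry has $u_i^2\le C\eta\max_{j\le k}V_j$, so the conditional variance is at most $C\eta^2\max_{j\le k}V_j^2$. Therefore

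$$\beta^{-k}Q_k^{\rm new}=Y_k+W_k,\qquad Y_k=t\eta\sum_{j<k}\beta^{-j-1}\xi_j^2,\qquad\mathbb E\max_{k\le Tm}W_k^2\le e^{CT}\eta,\tag{2.6}$$

where $W$ is a martingale.

We may assume $\delta\le\min(t/8,1/2)$. Use the stopping time from (a), with $T=1$ and level $8\delta/t$. Outside an event of probability $C(\sqrt\delta+\eta^{1/4}+\eta/\delta^2)\le C\sqrt\delta$, we have $V_k>\frac12$ for $k\le\nu$ and $\max_{k\le m}|W_k|\le4\delta$. For $\nu<k\le m$ we then have $Y_k\ge8\delta$, and (2.6) gives $V_k\ge\delta$.

(c) The index just refreshed makes the new state regular. Now start from a regular state with index $j$, and refresh $i$. The old state can be recovered from the new one. First, $\xi=\xi^++\omega p^+$ and $u_l=u_l^+$ for $l\ne i$. Then $u_j=c_j(\xi+\omega\sum_lu_l)$ is a linear equation for $u_i$. Its coefficient has modulus $c_j\omega\ge c\eta$ if $i\ne j$, and $1-c_j\omega\ge\frac12$ if $i=j$. Hence $V^+\ge\eta^CV$.

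Let $\nu_0=0$, and let $\nu_{l+1}$ be the first $k>\nu_l$ with $V_k<\eta^{1/3}V_{\nu_l}$. Then $V_k\ge\eta^{Cl}$ for $k\le\nu_l$. By (b) and the strong Markov property, $\mathbb P(\nu_l\le m)\le(C\eta^{1/6})^l\le\eta^{l/7}$. These bounds cover $\delta<\eta^{1/3}$, and (b) covers the rest. $\square$

Averaging requires small kicks. Call a state *$\varepsilon$-diffuse* if $\max_iu_i^2\le\varepsilon^2V$.

**Lemma 2.4.** *For each $\varepsilon\in(0,1)$ there is an integer $T$ such that, for all large $N$ and every initial state, the state at time $Tm$ is $\varepsilon$-diffuse with probability at least $1-\varepsilon$.*

*Proof.* The zero state is diffuse, so take $V_0=1$. Call a block of $T_0m$ iterations starting at $k$ *active* if $A_{k+T_0m}-A_k\ge\delta V_k$. By Lemma 2.3(a), we can fix $\delta$ and $T_0$ so that each block is active with conditional probability at least $1-\varepsilon/8$. Choose an integer $\ell$ with $\frac{t\delta}2(1+\frac{t\delta}2)^\ell\ge8/\varepsilon^3$ for all admissible $t$, and put $T=(2\ell+1)T_0$. Consider these events:

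- The first block is active, and so are at least $\ell$ of the other $2\ell$.
- $\beta^{-Tm}Q^{\rm old}_{Tm}\le8/\varepsilon$.
- $|W_k|\le t\delta/2$ and $V_k\le\eta^{-1/2}$ for all $k\le Tm$.

By Markov's inequality, the first fails with probability at most $3\varepsilon/8$. The second fails with probability at most $\varepsilon/8$, since $\mathbb EQ_k^{\rm old}=\beta^kQ_0$. The failure probability of the third tends to zero, by (2.6) and Lemma 2.2(e).

Suppose all three hold. After the first block $Y_k\ge t\delta$, so $\beta^{-k}V_k\ge Y_k/2$. A later active block starting at $k$ increases $Y$ by at least $t\delta\beta^{-k}V_k\ge t\delta Y_k/2$. Hence $\beta^{-Tm}V_{Tm}\ge8/\varepsilon^3$, which gives $Q_{Tm}^{\rm old}\le\varepsilon^2V_{Tm}$. The new entries have $u_i^2\le C\sqrt\eta$, while $V_{Tm}\ge4^{-T}$. They too satisfy the required bound for large $N$. $\square$

Averaging over the phase of $z$ will lead to the operator

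$$\mathcal A\Phi=\Big(Q-U+\frac{\sigma U}2\Big)\Phi_U+\Big(UQ+\frac{\sigma U^2}4\Big)\Phi_{UU}+\Big(\frac{tU}2-Q\Big)\Phi_Q .$$

The next lemma identifies its growth rate.

**Lemma 2.5.** *There is a function $\Phi(U,Q)$, smooth on $[0,\infty)^2\setminus\{0\}$, such that $\mathcal A\Phi=2\gamma$ and $|\Phi-\log(U+Q)|\le C$. On compact sets, its derivatives are bounded uniformly in $(t,\sigma)$.*

*Proof.* Let $r=tU/(2Q)$ and $a(r)=r(\sigma r+2t)/4$, so that $a\psi'=-r^2\psi$. For $\Phi=\log Q+G(r)$, differentiation gives

$$\mathcal A\Phi=r-1+aG''+(a'-r^2)G'=r-1+\frac{(a\psi G')'}{\psi}.$$

This equals $\bar r-1=2\gamma$ if we take $G(0)=0$ and

$$G'(r)=\frac1{a(r)\psi(r)}\int_0^r(\bar r-y)\psi(y)\,dy .$$

The zero of $a$ at $0$ is simple. So $G$ is smooth on $[0,\infty)$, and $\Phi$ is smooth where $Q>0$.

To treat $Q=0$, rewrite the integral as

$$\int_r^\infty(y-\bar r)\psi(y)\,dy=\frac{a(r)\psi(r)}r-\frac t{2Z}\int_r^\infty\psi(y)\,dy .$$

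Substituting $y=r+s\,a(r)/r^2$ gives $G'(r)=1/r-K(1/r)/r^2$, where

$$K(w)=\frac t{2Z}\int_0^\infty\exp\Big(-s-\int_0^s\frac{2tw^2y}{4+\sigma wy}\,dy\Big)\,ds .$$

For bounded $w\ge0$, each $w$-derivative of the integrand is at most a polynomial in $s$ times $e^{-s}$. Thus $K$ is smooth on $[0,\infty)$, and

$$\Phi=\log U+\text{const}+\int_0^{2Q/(tU)}K(w)\,dw$$

is smooth where $U>0$. The function $\Phi-\log(U+Q)$ is continuous and invariant under scaling, hence bounded. All these expressions and their derivatives are jointly continuous in $(t,\sigma)$, which gives uniformity. $\square$

Let $X=\Phi(U_m,Q_m)-\Phi(U_0,Q_0)$, with $X=-\infty$ if $V_m=0$. Let $\hat X=\max(X,\frac13\log\eta)$.

**Lemma 2.6.** *From every nonzero state, $\mathbb E\hat X^2\le C$ and $\mathbb P(\hat X\ne X)\le C\eta^{1/6}$. For each $\zeta>0$ there is $\varepsilon>0$ such that, for all large $N$,*

$$|\mathbb E\hat X-2\gamma|\le\zeta\quad\text{from every nonzero $\varepsilon$-diffuse state.}$$

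*For SAG started in a regular state, both moment bounds also hold for $X$.*

*Proof.* Take $V_0=1$, so that $|X-\log V_m|\le C$ when $V_m>0$. The bounds on $\mathbb E\hat X^2$ and $\mathbb P(\hat X\ne X)$ follow from Lemmas 2.2(e) and 2.3(b). For SAG, Lemma 2.3(c) gives $\mathbb EX^2\le C$, and hence $\mathbb E|X-\hat X|\le C\eta^{1/12}$. It remains to estimate $\mathbb E\hat X$.

Fix $\delta\in(0,\frac12)$. Let $\nu$ be the smaller of $m$ and the exit time of $V_k$ from $[\delta,1/\delta]$. An exit by time $m$ has probability at most $C\sqrt\delta$. Multiply $\Phi$ by a smooth cutoff in $V$, with values in $[0,1]$, that equals one on $[\delta/2,2/\delta]$ and vanishes outside $[\delta/3,3/\delta]$. Call the product $\Psi$.

Before time $\nu$ we have $\bar u\le\varepsilon':=\varepsilon+C_\delta\sqrt\eta$. Expand $\Psi(|z+\mathbf i\Delta|^2,Q^+)$ to second order in $\Delta$ and first order in $Q^+-Q$. The remainder is

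$$O_\delta\big(|\Delta|^3+|\Delta||Q^+-Q|+|Q^+-Q|^2\big).$$

Lemma 2.2 therefore gives $\mathbb E[\Psi^+-\Psi]=\eta B+O_\delta(\eta\varepsilon')$, where

$$B=-2q^2\Psi_U+(\sigma v^2-2vR+Q)(\Psi_U+2q^2\Psi_{UU})+(tv^2-Q)\Psi_Q .$$

On the circle $|z|^2=U$, both $v^2$ and $q^2$ average to $U/2$, the product $v^2q^2$ averages to $U^2/8$, and $v$ and $vq^2$ average to zero. Writing $v,q$ in terms of $z,\bar z$, we thus get

$$B=\mathcal A\Psi+\operatorname{Re}\sum_{l=1}^4P_l,\qquad P_l=z^lB_l(U,Q,R),$$

with smooth $B_l$.

On the convex set $R^2\le tQ$, each $P_l$ and its first two derivatives in $(z,Q,R)$ are bounded by $C_\delta$. Before time $\nu$, the increments $\Delta$, $Q^+-Q$ and $R^+-R$ have means and second moments $O_\delta(\eta)$. By (2.2), $\mathbb EP_l^+=e^{\mathbf il\vartheta}P_l+O_\delta(\eta)$. Summing up to time $\nu$ gives

$$(e^{\mathbf il\vartheta}-1)\,\mathbb E\sum_{k<\nu}P_l(z_k,Q_k,R_k)=O_\delta(1).$$

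So the terms $\eta P_l$ contribute $O_\delta(\sqrt\eta)$ in total. Since $\mathcal A\Psi=2\gamma$ before time $\nu$,

$$\mathbb E[\Psi(U_\nu,Q_\nu)-\Psi(U_0,Q_0)]=2\gamma\eta\,\mathbb E\nu+O_\delta(\varepsilon').$$

If no exit occurs, then $\nu=m$, and the difference on the left equals $\hat X$ for large $N$. On the exit event, use $|\Psi|\le C+\log(1/\delta)$, $\mathbb E\hat X^2\le C$ and Cauchy–Schwarz. We obtain

$$|\mathbb E\hat X-2\gamma|\le C\delta^{1/4}+C_\delta(\varepsilon+\sqrt\eta).$$

Choose first $\delta$, then $\varepsilon$, then $N$. $\square$

## 3. Convergence Results

We first find the two exponents of the scalar recursion, and then return to problem (1.1).

**Theorem 3.1.** *Under (A.1)–(A.4), from every nonzero state,*

$$\limsup_{k\to\infty}\frac{\log\mathbb E\xi_k^2}{2\eta k}=\gamma_2+O(\sqrt\eta).$$

*Proof.* Let $\Lambda=U+Q/r_2$. Lemma 2.2 and the identity $\sigma+t/r_2=2r_2$ give

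$$\mathbb E[\Lambda^+-\Lambda]=2\gamma_2\eta\Lambda+\eta\operatorname{Re}\big((1+r_2)z^2-2zR\big)+O(\eta^{3/2}V).$$

Define

$$\tilde\Lambda=\Lambda-\eta\operatorname{Re}\Big(\frac{(1+r_2)z^2}{e^{2\mathbf i\vartheta}-1}-\frac{2zR}{e^{\mathbf i\vartheta}-1}\Big)=(1+O(\sqrt\eta))\Lambda .$$

By Lemma 2.2(c), $\mathbb E\tilde\Lambda^+=(1+2\gamma_2\eta+O(\eta^{3/2}))\tilde\Lambda$. This proves the claim with $V_k$ in place of $\xi_k^2$.

Now $c\xi^2\le V\le C(\xi^2+NQ)$ and $\mathbb EQ_{k+1}=(1-\eta)\mathbb EQ_k+\eta t\,\mathbb E\xi_k^2$. The growth factor of $\mathbb EV_k$ exceeds $1-\eta$, because $r_2\ge\sqrt{t/2}$. Hence $\mathbb E\xi_k^2$ has the same upper growth rate as $\mathbb EV_k$. $\square$

For an integer $J$, let $\mathcal W_J=\{k:Jm\le k<(J+\lceil\sqrt J\rceil)m\}$. We measure the error over this window because $\xi_k$ oscillates through zero.

**Theorem 3.2.** *Under (A.1)–(A.4) there are numbers $\varepsilon_N\to0$, depending only on $\mu,L,\alpha,b$, such that the following hold.*

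(a) *From every state, almost surely, $\displaystyle\limsup_{k\to\infty}\frac{\log V_k}{2\eta k}\le\gamma+\varepsilon_N$.*

(b) *For SAG, from every nonzero regular state, almost surely, $\displaystyle\limsup_{k\to\infty}\frac{\log|\xi_k|}{\eta k}\ge\gamma-\varepsilon_N$.*

(c) *Let $V_0=1$, and let $N,J\to\infty$ with $J\le N^{1/7}$. Under either sampling, $J^{-1}\log\max_{k\in\mathcal W_J}|\xi_k|-\gamma\to0$ in probability.*

*Proof.* Fix $\zeta\in(0,1)$. Take $\varepsilon\le\zeta$ from Lemma 2.6 and $T$ from Lemma 2.4. Let $X_j,\hat X_j$ be the variables of Lemma 2.6 for the epoch starting at time $jm$. If the state is then zero, set $\hat X_j=2\gamma$. Let $\mathcal F_j$ be the history up to that time, and let $I_j$ indicate that the state is then not $\varepsilon$-diffuse. For large $N$,

$$|\mathbb E[\hat X_j\mid\mathcal F_j]-2\gamma|\le\zeta+CI_j,\qquad\mathbb E[I_{j+T}\mid\mathcal F_j]\le\zeta .$$

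The variables $\hat X_j-\mathbb E[\hat X_j\mid\mathcal F_j]$ are martingale differences with bounded variances. So are the variables $I_{j+T}-\mathbb E[I_{j+T}\mid\mathcal F_j]$, along each residue class modulo $T$. The martingale strong law and orthogonality give

$$\Big|\frac1J\sum_{j<J}\hat X_j-2\gamma\Big|\le C\zeta+\Xi_J,\qquad\Xi_J\to0\ \text{a.s.},\qquad\mathbb E\Xi_J\le\frac{C_\zeta}{\sqrt J},\tag{3.1}$$

with $\Xi_J\ge0$.

(a) We have $\log V_{Jm}\le\log V_0+\sum_{j<J}\hat X_j+C$. For fixed $N$, the growth of $V$ within an epoch is bounded by a deterministic factor. Since $\eta m=1+O(\eta)$, (3.1) proves (a) with error $C\zeta$ for all $N\ge N(\zeta)$. As $\zeta$ is arbitrary, this gives $\varepsilon_N\to0$.

(b) For SAG, (3.1) also holds with $X_j$ in place of $\hat X_j$. Hence $\liminf_J J^{-1}\log V_{Jm}\ge2\gamma-C\zeta$ almost surely. The blocks in the proof of Lemma 2.4 are active with conditional probability at least $\frac12$, so infinitely many are active. An active block starting at $k$ contains an index $l$ with $\xi_l^2\ge\delta V_k/(2T_0)$. This proves (b).

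(c) The probability that $\hat X_j\ne X_j$ for some $j<J$ is at most $CJ\eta^{1/6}\to0$. By (3.1), $J^{-1}\log V_{Jm}-2\gamma\to0$ in probability. Apply Lemmas 2.2(e) and 2.3(a) to the next $\lceil\sqrt J\rceil$ epochs, with $\delta=1/J$. With probability tending to one,

$$\frac{V_{Jm}}{2J\lceil\sqrt J\rceil}\le\max_{k\in\mathcal W_J}\xi_k^2\le Je^{C\sqrt J}V_{Jm}.$$

Taking logarithms proves (c). $\square$

### 3.1. Quadratic Case

Let $\Gamma$ and $\Gamma_2$ be the maxima of the exponents $\gamma$ and $\gamma_2$ in (2.1) over the $n$ basis vectors.

**Corollary 3.3.** *Suppose (A.1)–(A.4) hold, and no coordinate of $x_0-x_*$ in the eigenbasis is zero.*

(a) *Almost surely,*
$$\limsup_{k\to\infty}\frac{\log\|x_k-x_*\|}{\eta k}\le\Gamma+\varepsilon_N .$$
*For SAG, the left side is also at least $\Gamma-\varepsilon_N$ almost surely.*

(b) *Fix $n$, and let the coordinates of $x_0-x_*$ stay bounded and bounded away from zero. If $J/\log N\to\infty$ and $J\le N^{1/7}$, then under either sampling*
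$$\frac1J\log\max_{k\in\mathcal W_J}\|x_k-x_*\|-\Gamma\to0\quad\text{in probability.}$$

(c) $\displaystyle\limsup_{k\to\infty}\frac{\log\mathbb E\|x_k-x_*\|^2}{2\eta k}=\Gamma_2+O(N^{-1/2})$.

*Proof.* Apply Theorems 3.1 and 3.2 to each coordinate. For the lower bound in (a), the state after the first SAG iteration is regular and nonzero. For (b), the initial table gives $V_0$ of order $N\xi_0^2$, so $J^{-1}\log V_0\to0$. $\square$

Let us compare this with the matrix $M$ of [10]. Its block for an eigenvalue $\lambda$ of $\nabla^2F$ has trace $2-\eta-\alpha\eta\lambda$ and determinant $1-\eta$. For large $N$ its eigenvalues are nonreal, so the spectral radius of $M$ is $\sqrt{1-\eta}$. The expected error thus has limiting exponent $-\frac12$ per epoch, whatever the steplength.

Let $t_*$ be the value of $t$ at which $\bar r=1$ when $\sigma=t$. It solves

$$\int_0^\infty\Big(1+\frac r2\Big)^{8/t}e^{-4r/t}\,dr=\frac{2t}{4-t},$$

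and numerically $t_*\approx1.678$.

**Corollary 3.4.** *Under the hypotheses of Corollary 3.3, $-\frac12<\Gamma<\Gamma_2$. For all sufficiently large $N$, the following hold.*

(a) *If $\alpha<t_*b/L$, then $x_k\to x_*$ linearly almost surely, under either sampling.*

(b) *Let all $H_i$ be equal, with largest eigenvalue $L$. Under (F),*
$$\Gamma=\frac12\Big(\sqrt{\frac{\alpha L}{\pi b}}-1\Big),\qquad\Gamma_2=\frac12\Big(\sqrt{\frac{\alpha L}{2b}}-1\Big).$$
*In particular, SAG converges linearly almost surely if $\alpha<\pi/L$, and is almost surely unbounded if $\alpha>\pi/L$. Its mean square error is unbounded if $\alpha>2/L$. Under (G), $\Gamma$ changes sign at $\alpha=t_*b/L$, and $\Gamma_2$ changes sign at $\alpha=b/L$.*

*Proof.* With $a$ as in Lemma 2.5, integrate $(a\psi)'=(a'-r^2)\psi$. This shows that the density $\psi/Z$ has second moment $(\sigma\bar r+t)/2$. Its variance is positive, so $2\bar r^2<\sigma\bar r+t$, and hence $0<\bar r<r_2$.

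Increasing $t$ or $\sigma$ multiplies $\psi$ by a strictly increasing function of $r$, and so increases $\bar r$. On the line $\sigma=t$, the integral $Z$ is elementary at $t=8/5$ and $t=2$. There $\bar r=0.969\ldots$ and $\bar r=1.121\ldots$, respectively. Thus $t_*$ exists, is unique, and lies in $(8/5,2)$. Since $\sigma\le t\le\alpha L/b$, part (a) follows from Corollary 3.3.

For equal Hessians, $t=\alpha\lambda/b$, and both maxima are attained at $\lambda=L$. Under (F) we have $\sigma=0$. Then $\psi(r)=e^{-r^2/t}$, $\bar r=\sqrt{t/\pi}$ and $r_2=\sqrt{t/2}$. Under (G) we have $\sigma=t$, and $r_2=1$ exactly when $t=1$. $\square$

The almost sure lower bound for SAG does not extend to (G). Take $n=1$, $H_i=L$, $\alpha=1/L$ and $b=\frac12$. Then $t=2$, so $\Gamma>0$, and Corollary 3.3(b) shows exponential growth. However, two consecutive refreshes of the whole table send the state exactly to zero. This has probability $\eta^{2N}$, so it eventually happens. Some bound on the horizon in Corollary 3.3(b) is therefore necessary.

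### 3.2. General Case

The upper bound carries over locally to non-quadratic problems. The proof is the usual linearization argument for random maps; compare [2].

**Corollary 3.5.** *Let the $f_i$ be twice continuously differentiable, with commuting Hessians at $x_*$ that satisfy $\mu I\preceq\nabla^2f_i(x_*)\preceq LI$. Assume (A.3) and (A.4), compute $\Gamma$ from these Hessians, and suppose $\Gamma+\varepsilon_N<\Gamma'<0$. For every $\zeta>0$ there is a neighborhood of $x_*$ such that, for each $x_0$ in it,*

$$\|x_k-x_*\|=O(e^{\Gamma'\eta k})$$

*with probability at least $1-\zeta$. The implied constant depends on the run.*

*Proof.* Let $w_k$ collect the errors of the iterate and of the table. Each iteration applies to $w_k$ one of finitely many $C^1$ maps that fix $0$. Their derivatives at $0$ are the maps of the quadratic problem with Hessians $\nabla^2f_i(x_*)$. Let $D_k$ be the product of the first $k$ derivatives.

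Theorem 3.2(a), applied to a basis of states, gives $\limsup_k k^{-1}\log\|D_k\|\le\eta(\Gamma+\varepsilon_N)$ almost surely. By the reverse Fatou lemma, there is an integer $K$ with

$$\mathbb E\log(\|D_K\|+e^{-K})<\Gamma'\eta K .$$

On a small ball around $0$, every composition of $K$ of the nonlinear maps multiplies the norm by at most the corresponding value of $\|D_K\|+e^{-K}$. While $w_{jK}$ stays in this ball, $\log(\|w_{jK}\|/\|w_0\|)$ is thus bounded by a random walk whose drift is below $\Gamma'\eta K<0$. The supremum of this walk is finite almost surely. For small $\|w_0\|$, the sequence $w_{jK}$ therefore stays in the ball with probability at least $1-\zeta$. On that event the strong law gives the rate along multiples of $K$. The intermediate iterations increase the norm by at most a fixed factor. $\square$

Our results have three limitations. We give no rate for $\varepsilon_N$, so we do not say how large $N$ must be relative to $L/\mu$. The non-quadratic statement is local. Finally, Hessians that do not commute couple the oscillators, and we have no closed form for the exponent in that case.
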